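# Repetition as a Conservation Law: Transformers Generate No More Novelty Than They Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models repeat themselves under greedy decoding and do so far less under sampling. We show that softmax attention forces this trade-off, and we determine its rate. Let $\mathrm{LZ}(y)$ be the least number of pieces into which a $T$-token text $y$ can be cut so that each piece is one token or a verbatim copy of earlier text. Fix any transformer whose global attention heads have no positional encoding; any depth, sliding-window layers, normalization and MLPs are allowed. For every prompt and every temperature down to an arbitrary inverse power $T^{-K}$, the quantity $\mathrm{LZ}(y)\log T$ equals the surprisal of the sampled text with high probability, up to a factor $1+\varepsilon$ and an additive $T^{1-c}$. Nothing is assumed about the generated process. For greedy decoding whose logit gaps stay above $T^{-K}$, this has two consequences. (i) Almost all of the output lies in verbatim repeats of polynomial length. (ii) Listing $N$ distinct items takes $N^{1+c}$ tokens, even with scratch work. The polynomial range is optimal: at any finer precision, greedy text can have positive entropy. With rotary global heads, the law holds at every fixed temperature, and the greedy consequences hold for $K<1$.

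## 1 Introduction

A language model that always emits its most likely token soon begins to reuse its own phrases. Sampling relieves the problem (Holtzman et al., 2020). The effect appears across model sizes and training sets, which suggests a cause in the architecture.

Xu and Fang (2026) propose such a cause. A long context enters attention only through averages, so the model retains a few statistics of the context and loses the rest. Assuming that the hidden states are stationary, elliptical and mixing, and that the decoder is Lipschitz, they conclude that generation approaches a first-order Markov chain. They interpret repetition as attraction to its cycles.

Those assumptions concern the very process one wants to understand, and greedy decoding is not Lipschitz. One token moves an attention average by about $1/t$, and an argmax can turn that change into a different next token. This is enough to run arbitrary counter machines (Sun, 2026). No general theorem can therefore say that greedy text is periodic, or Markov of some finite order. The question is whether attention still forces repetition.

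We show that it does. Over the next $m$ tokens, the context acts through a bounded number of moments, to any fixed polynomial accuracy. The logits along all of the exponentially many continuations are then given by only polynomially many polynomials in those moments. It follows that a long context can steer the next $m$ tokens by only $O(\log m)$ nats, even at polynomially small temperature. Any further variety in the text must come from the sampler.

We make three contributions.

1. We prove a conservation law that equates the Lempel–Ziv complexity of generated text with its surprisal, for all weights and all prompts (Theorem 4.1). We extend it to rotary global heads in a smaller range of temperatures (Theorem 4.3).
2. We deduce that greedy text has polynomially long verbatim repeats and zero entropy, apart from the contribution of numerical ties (Corollaries 5.1 and 5.2). A polynomially small random perturbation of the logits removes that contribution (Proposition 5.3).
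3. We show that logarithmically many bits of precision is the exact boundary of the phenomenon (Theorem 5.4).

## 2 Related work

**Repetition and long generation.** Fu et al. (2021) analyze repetition for Markov generators, and Xu and Fang (2026) derive a Markov limit under equilibrium assumptions. Greedy output is eventually periodic when the context is truncated (Pakniyat, 2026) or the model distinguishes only finitely many inputs (Ahvonen et al., 2026). The closest analysis with unbounded context is by Blumer et al. (2026). They describe deep transformers at fixed temperature by a differential equation for the cache, prove convergence at high temperature, and give a non-convergent example. Our rotary argument uses the same frozen-cache approximation. Our main theorem also covers temperatures far below $1/t$, where freezing the cache loses the information that decides the next token.

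**Limits and powers of soft attention.** The dilution of individual tokens is studied by Hahn (2020) and Xiang (2026). Pasten et al. (2025) use it to restrict the sequences predicted with a constant margin. In the other direction, Jiang et al. (2025) and Sun (2026) simulate counter machines by averaging attention. We use that simulation in our sharpness example. Hard attention can simulate one Turing machine step per token (Merrill and Sabharwal, 2024), so our listing bound separates it from the models studied here.

**Compression and counting.** Our complexity measure is a variant of that of Lempel and Ziv (1976). Plotnik et al. (1992) bound Lempel–Ziv code length by surprisal for finite-state sources. We use the maximal-likelihood sum of Shtarkov (1987), and we cut text by surprisal as in Tunstall coding. Polynomial approximation of attention appears in Alman and Song (2023). Counting behaviours through signs of polynomials follows Warren (1968) and Goldberg and Jerrum (1995). Low complexity is known for real-time counter machines (Fischer et al., 1968) and piecewise isometries (Buzzi, 2001). Those systems have a state of fixed dimension, which a deep transformer does not.

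## 3 Theoretical framework

### 3.1 Transformers, surprisal and novelty

**Notation.** The vocabulary $\mathcal V$ has $V\ge2$ tokens, and $|x|$ is the length of a word $x$. Logarithms are natural. Constants may depend on the model and on fixed parameters such as $K,R,\varepsilon,\eta$. They never depend on the prompt, the text, the temperature or the lengths.

**Model.** A transformer embeds a nonempty word by $h_j=e(x_j)$ and applies a finite list of sublayers $h\mapsto h'$. Dimensions may change between sublayers. There are three kinds.

- A *local sublayer* with window $W\ge1$ sets $h'_j=\Phi_{\min(j,W)}(h_j,\dots,h_{\max(1,j-W+1)})$, where $\Phi_1,\dots,\Phi_W$ are $C^\infty$ maps.
- A *ReLU sublayer* applies $\max(\cdot,0)$ to some coordinates.
- A *global head* sets $h'_j=(h_j,o_j)$, where
$$
o_j=\frac{\sum_{i\le j}e^{\langle\Theta_Qh_j,\Theta_Kh_i\rangle}\,\Theta_Vh_i}{\sum_{i\le j}e^{\langle\Theta_Qh_j,\Theta_Kh_i\rangle}}.
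$$

The final state at the last position is the logit vector $z(x)\in\mathbb R^{\mathcal V}$. We call this model *position-free*, since its global heads have no positional encoding.

Local sublayers cover affine maps, residual additions, GELU and gated MLPs, and normalization with a positive stabilizer. They also cover sliding-window attention with any relative positional encoding. The class thus includes hybrids of local rotary attention and global position-free attention (Yang et al., 2025). By induction over sublayers, all hidden states on all words lie in a fixed ball.

**Decoding.** At inverse temperature $\beta\ge0$, the next token has law $P_\beta(a\mid x)\propto e^{\beta z_a(x)}$. Write $P_\beta(y\mid x)$ for the resulting probability of a continuation $y$. Its *surprisal* is
$$
S_\beta(y\mid x)=-\log P_\beta(y\mid x).
$$
Greedy decoding picks a token of largest logit. Its *margin* is the gap between the two largest logits.

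**Novelty.** Let $\mathrm{LZ}(y)$ be the least number of phrases into which $y$ can be cut so that each phrase is a single token or a copy of a passage of $y$ that ends before the phrase begins. Copying from the prompt is not allowed. A uniformly random text of length $T$ has $\mathrm{LZ}(y)$ of order $T/\log T$.

### 3.2 Attention as a moment readout

We first replace the context by a parameter vector of fixed dimension.

Fix a degree $R\ge1$, and let $W_*$ be one plus the sum of all windows. The *type* $\tau(u)$ of a nonempty word $u$ is its suffix of length $\min(|u|,W_*)$. Write $u^{-i}$ for $u$ without its last $i$ tokens, and $v\preceq u$ when $v$ is a nonempty prefix of $u$.

**The surrogate.** The surrogate network assigns a state $\hat h(u)$ to each nonempty word $u$. It starts from a vector $e_{\tau(u)}$ and follows the sublayers of the model. ReLU sublayers are unchanged. A local sublayer becomes
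$$
\hat h'(u)=A^{\rm loc}_{\tau(u)}\big(\hat h(u^{-i}):0\le i<\min(W,|u|)\big),
$$
and a global head appends
$$
A^{\rm div}_{\tau(u)}\Big(A^{\rm old}_{\tau(u)}\big(\hat h(u)\big)+\sum_{v\preceq u}A^{\rm new}_{\tau(u),\tau(v)}\big(\hat h(u),\hat h(v)\big)\Big).
$$
Each $A$ is a polynomial map of degree at most $R$ with free coefficients, separate for each sublayer. The output $\hat z_\theta(u)$ is the final state times a free scalar. On the empty word, the output is a free vector.

The vector $\theta\in\mathbb R^D$ lists all the free quantities, including the $e_\tau$. There are finitely many types, so $D$ depends only on the model and on $R$.

**Lemma 3.1 (Moment readout).** *For every context $x$, every $2\le m\le|x|$ and every $\beta\ge0$, there is $\theta\in\mathbb R^D$ such that*
$$
\|\beta z(xu)-\hat z_\theta(u)\|_\infty\le C\beta\,(m/|x|)^{R+1}\qquad\text{for all }|u|\le m.
$$

The proof is in Appendix A.1. The coefficients of $A^{\rm old}$ are built from exponentially tilted moments of the cached keys and values. The lowest-order ones give the softmax barycenter studied by Xu and Fang.

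The *cells* of a finite set $\mathcal P$ of polynomials are the nonempty sets obtained by prescribing the sign, in $\{-,0,+\}$, of each member. We say that $\mathcal P$ *represents* a family of logits $\hat z_\theta(u)$, $|u|<m$, if on each cell every coordinate of every $\hat z_\theta(u)$ agrees with some member of $\mathcal P$.

**Lemma 3.2 (Few polynomials).** *There are constants $\Delta,C$ such that, for every $m\ge2$, the surrogate on words of length less than $m$ is represented by a set $\mathcal P_m$ of at most $m^C$ polynomials of degree at most $\Delta$.*

*Proof.* Fix $u$, and replace each ReLU at each prefix by either the identity or zero, arbitrarily. Every quantity in the surrogate is then a polynomial in $\theta$ with nonnegative integer coefficients.

A sublayer performs a bounded number of rounds of arithmetic. Each round consists of sums of $O(m)$ terms or products of $O(1)$ factors. The number of sublayers is fixed. Hence, for a constant $\Delta$, every quantity has degree at most $\Delta$ and coefficient sum at most $m^\Delta$.

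Let $\mathcal P_m$ be the set of all polynomials with nonnegative integer coefficients obeying these two bounds. It has at most $(m^\Delta+1)^{\binom{D+\Delta}{\Delta}}\le m^C$ members.

Now restrict the actual surrogate to a cell of $\mathcal P_m$. By induction over sublayers, the input of each ReLU agrees with a fixed member of $\mathcal P_m$. That ReLU therefore acts as the identity throughout the cell, or as zero throughout the cell. So each output also agrees with a member of $\mathcal P_m$. ∎

### 3.3 A polynomial dictionary for all contexts

We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995): $s\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(8e\Delta s/D)^D$ cells. In particular, for fixed $D$ and $\Delta$, any $s\ge1$ such polynomials have $O(s^D)$ cells.

**Lemma 3.3 (Maximal likelihood sum).** *Let $m\ge2$. Suppose that logits $\hat z_\theta(u)$, $|u|<m$, are represented by $s$ polynomials of degree at most $\Delta$ on $\mathbb R^D$. Let $\hat P_\theta$ be the law obtained by sampling successively from their softmax. Then*
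$$
\sum_{|w|\le m}\ \sup_\theta\hat P_\theta(w)\le C\,m\,(sm)^{2D},
$$
*where $C$ depends only on $D,\Delta,V$.*

*Proof.* Add the polynomials $m(p-p')-j$ for all members $p,p'$ and all integers $|j|\le m^2$. The enlarged set has $O((sm)^{2D})$ cells.

Fix a cell and a point $\theta^*$ in it, and let $\theta$ be any point of that cell. For a word $u$ and a token $a$, put $d_b=\hat z_\theta(u)_b-\hat z_\theta(u)_a$, and define $d_b^*$ likewise. For each $b$, either both numbers exceed $m$, or both are below $-m$, or they differ by at most $1/m$.

If some $d_b$ exceeds $m$, then $\hat P_\theta(a\mid u)\le e^{-m}$. Otherwise, since $\sum_be^{d_b}\ge1$,
$$
\sum_be^{d_b^*}\le\big(e^{1/m}+Ve^{-m}\big)\sum_be^{d_b}.
$$
In both cases,
$$
\hat P_\theta(a\mid u)\le\big(e^{1/m}+Ve^{-m}\big)\hat P_{\theta^*}(a\mid u)+e^{-m}.
$$
The right side does not depend on $\theta$, and its sum over $a$ is at most $1+(2+2V)/m$. Multiplying along words shows that the cell contributes at most $e^{2+2V}$ at each length up to $m$. Sum over cells and lengths. ∎

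**Theorem 3.4 (Polynomial dictionary).** *Fix a position-free transformer and $K>0$. For $m\ge2$ and $|w|\le m$, let*
$$
\Lambda_m(w)=\sup\big\{P_\beta(w\mid x):\ |x|\ge m^2,\ \ 0\le\beta\le|x|^K\big\}.
$$
*There is a constant $C$ such that $\sum_{|w|\le m}\Lambda_m(w)\le m^C$ for all $m\ge2$.*

*Proof.* Take $R=\lceil2K\rceil$. For admissible $x$ and $\beta$, the error in Lemma 3.1 is
$$
O\big(|x|^{K-(R+1)/2}\big)=O(|x|^{-1/2})=O(1/m).
$$
Changing every logit by at most $\delta$ changes each softmax probability by a factor of at most $e^{2\delta}$. Thus $P_\beta(w\mid x)\le C'\hat P_\theta(w)$ for $|w|\le m$. Apply Lemmas 3.2 and 3.3. ∎

Each word in this sum may choose its own context and its own temperature. Even so, at most $2m^C$ of the $V^m$ passages of length $m$ can ever be given probability $1/2$ in this range.

## 4 Novelty as sampled surprisal

### 4.1 The conservation law

**Theorem 4.1 (Conservation of novelty).** *Fix a position-free transformer, $K>0$ and $\varepsilon>0$. There are $c>0$ and $T_0$ such that the following holds for every $T\ge T_0$, every prompt $x$ and every $0\le\beta\le(|x|+T)^K$.*

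*(a) Every text $y\in\mathcal V^T$ satisfies*
$$
\mathrm{LZ}(y)\log T\le(1+\varepsilon)\,S_\beta(y\mid x)+T^{1-c}.
$$

*(b) If $y$ is sampled from $P_\beta(\cdot\mid x)$, then with probability at least $1-e^{-\sqrt T}$,*
$$
S_\beta(y\mid x)\le(1+\varepsilon)\,\mathrm{LZ}(y)\log T+T^{1-c}.
$$

Part (b) is a standard counting fact, valid for any source. Part (a) is the restriction imposed by attention. It fails for a program that prints $1,2,3,\dots$, which has no surprisal and has $\mathrm{LZ}(y)$ of order $T/\log T$.

The next lemma turns a dictionary into a parsing.

**Lemma 4.2 (Parsing by surprisal).** *Cut $y\in\mathcal V^T$ into an initial segment of length $s_0$ and $N$ further stretches. Suppose that each stretch has a nonnegative function $\Lambda$ on words of length at most $m$, of total mass at most $A$, such that*
$$
P_\beta(w\mid xy_{1:s})\le\Lambda(w)
$$
*whenever $w=y_{s+1:s+|w|}$ is a possibly empty passage of that stretch with $|w|\le m$. Then for every $L>0$,*
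$$
\mathrm{LZ}(y)\le\frac{S_\beta(y\mid x)}L+s_0+\frac Tm+N\big(1+mVAe^L\big).
$$

*Proof.* Read each stretch from left to right. Close the current piece as soon as its surprisal exceeds $L$, its length reaches $m$, or the stretch ends. Surprisal is additive and nonnegative, so there are at most $S_\beta(y\mid x)/L+T/m+N$ pieces.

Removing the last token of a piece leaves a word $w$ with $\Lambda(w)\ge e^{-L}$. A stretch therefore has at most $VAe^L$ distinct pieces. Spell out the initial segment token by token, and do the same for the first appearance of each distinct piece in each stretch. Every other piece is a copy. ∎

*Proof of Theorem 4.1.* Choose $0<\eta<1/4$ with $(1-3\eta)^{-1}\le1+\varepsilon$.

(a) Let $C\ge1$ be the constant of Theorem 3.4 for the exponent $2K$. Put $m=\lfloor T^{\eta/C}\rfloor$ and $s_0=\lceil\sqrt T\rceil$. After $s\ge s_0$ generated tokens, the context length $t=|x|+s$ satisfies $t\ge m^2$ and $t^2\ge|x|+T$. In particular $\beta\le t^{2K}$.

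Lemma 4.2 thus applies with one stretch, $\Lambda=\Lambda_m$ and $A=T^\eta$. With $L=(1-3\eta)\log T$ we have $mAe^L\le T^{1-\eta}$, so
$$
\mathrm{LZ}(y)\le\frac{S_\beta(y\mid x)}{(1-3\eta)\log T}+O\big(T^{1-\eta/C}\big).
$$
This gives (a) for any $0<c<\eta/C$.

(b) Let $k_0=\lceil T^{1-\eta}\rceil\le k\le T$. A text with $\mathrm{LZ}(y)\le k$ has a parsing into exactly $k$ phrases. It is determined by the cuts and, for each phrase, a token or an earlier starting position. For large $T$, the number of such texts is at most
$$
(eT/k)^k(T+V)^k\le T^{(1+2\eta)k}.
$$
Those among them with surprisal above $(1+3\eta)k\log T$ have total probability at most $T^{-\eta k}$. Summing over $k\ge k_0$ shows that, outside probability $e^{-\sqrt T}$,
$$
S_\beta(y\mid x)\le(1+3\eta)\max\{\mathrm{LZ}(y),k_0\}\log T.
$$
This gives (b) with the same $c$. ∎

### 4.2 Rotary global attention

A *rotary transformer* has global scores
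$$
\big\langle\mathcal R(j\omega)\Theta_Qh_j,\ \mathcal R(i\omega)\Theta_Kh_i\big\rangle.
$$
Here $\omega\in\mathbb R^r$ lists the frequencies, and $\mathcal R(\varphi)$ rotates coordinate planes through angles taken from the entries of $\varphi$. The map $\mathcal R$ may depend on the head.

**Theorem 4.3 (Rotary heads).** *Fix a rotary transformer, $0<K<1$ and $\varepsilon>0$. There is $c>0$ such that, for all large $T$, all prompts $x$, all $0\le\beta\le T^K$ and all $y\in\mathcal V^T$,*
$$
\mathrm{LZ}(y)\log T\le\frac{1+\varepsilon}{1-K}\,S_\beta(y\mid x)+T^{1-c}.
$$

The proof is in Appendix A.2. At a fixed temperature, $K$ can be taken arbitrarily small. Both parts of Theorem 4.1 then hold for rotary transformers.

## 5 Greedy decoding and verbatim repetition

### 5.1 Greedy text consists of long copies

Call a decoding step at context length $t$ a *$K$-tie* if its margin is below $t^{-K}$. The outcome of such a step is not determined by logits known to about $K\log_2t$ binary places. The exponent $K$ may be as large as we like.

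Given a delimiter token $\#$, a *record* is a word $\#v\#$ in which $v$ contains no delimiter.

**Corollary 5.1 (Verbatim repetition).** *Fix a position-free transformer, $K>0$ and $\varepsilon>0$. There is $c>0$ such that, for all large $T$ and every prompt, a greedy continuation $y$ of length $T$ with $J$ $K$-ties satisfies*
$$
\mathrm{LZ}(y)\le(1+\varepsilon)\frac{J\log V}{\log T}+T^{1-c}.
$$
*In particular, if $J=0$, then:*

*(i) all but $T^{1-c/2}$ tokens lie in passages of length at least $T^{c/2}$ that repeat earlier output verbatim;*

*(ii) $y$ contains at most $T^{1-c}$ distinct records.*

*Proof.* Evaluate the greedy text at $\beta=(|x|+T)^{K+1}$. Each greedy token has probability at least $1/V$. At a step that is not a $K$-tie, its surprisal is at most $Ve^{-T}$. Hence
$$
S_\beta(y\mid x)\le J\log V+TVe^{-T},\tag{1}
$$
and Theorem 4.1(a) gives the bound.

For (i), the phrases shorter than $T^{c/2}$ cover at most $T^{1-c/2}$ tokens. For (ii), the first occurrence of a record cannot lie within one phrase, so there is a cut between two of its tokens. Different records overlap in at most a delimiter, so these cuts are distinct. ∎

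By (ii), a fixed model without $K$-ties needs at least $N^{1+c}$ tokens to count from $1$ to a large $N$, in any notation that separates the numbers by a delimiter. Scratch tokens do not help, since records that differ after their deletion already differed before it. A Turing machine does the task in $O(N\log N)$ steps.

For rotary transformers, apply Theorem 4.3 at $\beta=T^{(1+K)/2}$. Conclusions (i) and (ii) follow whenever the margins are at least $T^{-K}$ for a fixed $K<1$.

For an infinite text $y$, let $H_m(T)$ be the entropy of the empirical distribution of length-$m$ passages in $y_{1:T}$.

**Corollary 5.2 (Zero entropy).** *Fix a position-free transformer and $K>0$. There is $C$ such that every infinite greedy text whose $K$-ties have upper density $\varrho$ satisfies*
$$
\limsup_{T\to\infty}H_m(T)\le m\varrho\log V+C\log m\qquad(m\ge2).
$$
*If there are only finitely many $K$-ties, at most $2m^C$ words of length $m$ occur infinitely often.*

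*Proof.* Use $\Lambda_m$ with the exponent $2K+2$, and take $\beta$ as in (1). Let $\pi$ be the empirical distribution of the length-$m$ passages that start after the first $\lceil\sqrt T\rceil$ tokens. Its entropy is $H_m(T)+o(1)$. Each token lies in at most $m$ passages, so Gibbs' inequality gives
$$
H(\pi)\le\sum_w\pi(w)\log\frac1{\Lambda_m(w)}+C\log m\le\frac{m\,S_\beta(y_{1:T}\mid x)}{T-o(T)}+C\log m.
$$
The first claim follows from (1).

For the second, consider an occurrence of $w$ after a context of length $t$. At $\beta=t^{K+1}$, its probability tends to one as $t\to\infty$. Every word that occurs infinitely often thus has $\Lambda_m(w)\ge1/2$. ∎

The tie term disappears under a tiny random perturbation of the logits.

**Proposition 5.3 (Smoothed greedy decoding).** *Fix a position-free transformer and $K>0$, and let $\gamma>0$ be small enough. Before each block of $\lfloor T^\gamma\rfloor$ steps, draw an independent vector uniformly from $[0,(|x|+T)^{-K}]^{\mathcal V}$. Add it to the logits throughout the block, and decode greedily. Then, for all large $T$ and every prompt $x$,*
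$$
\mathbb E\,\mathrm{LZ}(y_{1:T})\le2T^{1-\gamma}.
$$

The proof is in Appendix A.3.

### 5.2 Logarithmic precision is the exact boundary

**Theorem 5.4 (Sharpness).** *Let $K(t)$ be a nondecreasing, unbounded sequence of positive integers.*

*(a) Every infinite binary sequence is the greedy output, from a one-token prompt, of some position-free transformer whose margin at context length $t$ is at least $t^{-K(t)}$.*

*(b) If $K$ is computable, there is a position-free transformer built from two global heads, rational affine maps and ReLUs with the following property. From a one-token prompt, its greedy margins are at least $t^{-K(t)}$ for all large $t$, and $\limsup_TH_m(T)\ge m\log2$ for every $m$.*

The proof is in Appendix A.4. By (a), the fixed exponent in Theorem 4.1 and its corollaries cannot be replaced by any growing one. Part (b) shows that zero entropy then fails even with ordinary components.

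**Remark 5.5 (Repetition without a Markov limit).** Use the tokens $0,1$ and one uniform head, with $z_1-z_0=\alpha-N_t/t$. Here $N_t$ counts the ones and $\alpha=\sqrt2-1$. Greedy decoding keeps $N_t-\alpha t$ bounded. The frequency of ones is irrational, so the text is not eventually periodic and follows no deterministic rule of finite order. Since $\alpha$ is a quadratic irrational, the margin is at least $1/(Ct^2)$. Corollaries 5.1 and 5.2 therefore apply with finitely many $3$-ties.

**Remark 5.6 (The exponent depends on the model).** A counter machine can list all $k$-tuples in $\{1,\dots,N\}^k$ as unary records, for $N=1,2,4,\dots$, using $O(N)$ steps per record. The simulation in Appendix A.4 runs it with margin $1/(2t)$. The record argument of Corollary 5.1 gives $\mathrm{LZ}(y_{1:T})=\Omega(T^{k/(k+1)})$. So no single $c>0$ works for all models.

## 6 Conclusion

At polynomial accuracy, a position-free transformer has only polynomially many distinguishable ways to continue a long context for $m$ tokens. The novelty of its output is therefore set by the randomness spent in decoding, up to a power-saving error. Greedy decoding spends none outside numerical ties, and so it repeats. This derives repetition from attention without stationarity, ergodicity or a Markov limit.

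**Scope and limitations.** The results are asymptotic for a fixed model. Our exponent $c$ is extremely small at realistic widths and predicts nothing quantitative at deployed context lengths. We do not prove that ties are rare for generic fixed weights; Proposition 5.3 redraws its perturbation. For rotary global heads, the range $K\ge1$ remains open. Length-dependent attention scaling, global recency biases, recurrent layers and discontinuous routing are outside the model.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Put $t=|x|$ and $\delta=m/t\le1$. At a given sublayer, let $h_1,\dots,h_t$ be the input states on $x$, and let $h(u)$ be the input state at the last position of $xu$. All words $u$ below have length at most $m$.

**Step 1: Uniform smoothness.** For a global head, define
$$
g(h,\tilde h)=e^{\langle\Theta_Qh,\Theta_K\tilde h\rangle}(\Theta_V\tilde h,\,1),\qquad F_x(h)=\frac1t\sum_{j\le t}g(h,h_j),\qquad\psi(U_1,U_0)=\frac{U_1}{U_0}.
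$$
Its output at $u$ is $\psi(U(u))$, where
$$
U(u)=F_x(h(u))+\frac1t\sum_{v\preceq u}g(h(u),h(v)).\tag{2}
$$
The second term is $O(\delta)$.

Hidden states lie in a fixed ball. On that ball, the derivatives of $g$ and $F_x$ up to order $R+1$ are bounded uniformly in $x$. All $U(u)$ lie in a fixed compact convex set on which $U_0$ is bounded away from zero, and the derivatives of $\psi$ are bounded there. The local maps obey uniform bounds too. When a window reaches into $x$, we regard the states on $x$ as fixed arguments of the local map.

**Step 2: Words of one type have nearby states.** Let $W_\ell$ be one plus the sum of the windows among the first $\ell$ sublayers. We claim that if $u$ and $u'$ share a suffix of length $W_\ell$, their states after $\ell$ sublayers differ by $O(\delta)$.

For $\ell=0$ the states are equal. A ReLU preserves the bound, and so does a global head, by (2) and Step 1. For a local sublayer of window $W$, the words $u^{-i}$ and $(u')^{-i}$ share a suffix of length $W_{\ell-1}$ for each $i<W$, and the local map is Lipschitz. This proves the claim.

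Now $u$ and $\tau(u)$ are equal or share a suffix of length $W_*$. The following pairs are therefore at distance $O(\delta)$:

- the arguments of a local map at $u$ and at $\tau(u)$;
- $h(u)$ and $h(\tau(u))$;
- $(h(u),h(v))$ and $(h(\tau(u)),h(\tau(v)))$;
- $U(u)$ and $U(\tau(u))$.

**Step 3: Taylor expansion.** Let $A^{\rm loc},A^{\rm old},A^{\rm new},A^{\rm div}$ be the degree-$R$ Taylor polynomials of the local map, $F_x$, $g/t$ and $\psi$, respectively. Expand each at the second point of the corresponding pair above. Given $x$, these points depend only on types. Let $e_\tau$ be the embedding of the last token of $\tau$.

At the true arguments, each Taylor error is $O(\delta^{R+1})$. For $A^{\rm new}$ it is $O(\delta^{R+1}/t)$. The polynomials have uniformly bounded coefficients, so they are uniformly Lipschitz on bounded sets. For $A^{\rm new}$ the Lipschitz constant is $O(1/t)$.

The sum in (2) has at most $m\le t$ terms, and ReLU is $1$-Lipschitz. Induction over sublayers now gives $\|h(u)-\hat h(u)\|=O(\delta^{R+1})$ for all $u$. This bound also keeps the surrogate states in a bounded set, as the next step of the induction requires.

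Finally, set the output scalar to $\beta$ and the output on the empty word to $\beta z(x)$. ∎

### A.2 Proof of Theorem 4.3

Choose $\eta>0$ with $K+6\eta<1$ and $(1-K-5\eta)^{-1}\le(1+\varepsilon)/(1-K)$. Set
$$
s_0=\lceil T^{1-\eta}\rceil,\qquad M=\lceil T^{1-K-2\eta}\rceil,\qquad m=\lfloor T^{\eta/(8r+4)}\rfloor.
$$
After its first $s_0$ tokens, cut $y$ into $N\le2T^{K+2\eta}$ stretches of length at most $M$. Fix one stretch, and let $t+W_*$ be the length of the context preceding it. For large $T$ we have $t\ge T^{1-\eta}/2$.

**Step 1: Freezing the cache.** For each global head, put
$$
F(h,\varphi)=\frac1t\sum_{j\le t}e^{\langle\mathcal R(\varphi)\Theta_Qh,\ \mathcal R(j\omega)\Theta_Kh_j\rangle}(\Theta_Vh_j,\,1).
$$
With $W_\ell$ and $\psi$ as in Appendix A.1, define states $f^\ell(\sigma,\varphi)$ recursively for $\sigma\in\mathcal V^{W_\ell}$ and $\varphi\in\mathbb R^r$:

- $f^0$ is the embedding, and ReLU sublayers are unchanged;
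- a local sublayer applies $\Phi_W$ to the states $f^{\ell-1}(\sigma_i,\varphi-i\omega)$, $0\le i<W$, where $\sigma_i$ is the suffix of $\sigma^{-i}$ of length $W_{\ell-1}$;
- a global head appends $\psi(F(f^{\ell-1}(\sigma,\varphi),\varphi))$.

At a position $s$ with $t+W_\ell\le s\le t+W_*+M$, the omitted cache entries have relative weight $O(M/t)$. By induction, the true state there is within $O(M/t)$ of $f^\ell(\sigma,s\omega)$, where $\sigma$ consists of the last $W_\ell$ tokens.

Write $f$ for the final output. As a function of $\varphi$, it is $2\pi$-periodic in each coordinate. It is computed by a circuit of bounded size, whose gates are ReLUs and smooth maps with uniformly bounded derivatives of each order.

**Step 2: Expanding in the phase.** Cover $[0,2\pi]^r$ by $O(T^{\eta/2})$ cubes of side $T^{-\eta/(2r)}$, and fix one cube. For each $\sigma$ and each $0\le i<m$, consider the circuit for $f(\sigma,\varphi+i\omega)$. Replace each smooth gate by its Taylor polynomial at the argument it receives when $\varphi$ is the centre of the cube.

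Across the cube, these arguments move by $O(T^{-\eta/(2r)})$. As in Step 3 of Appendix A.1, a large enough fixed degree makes the final error $O(T^{-2})$.

There are $O(m)$ such circuits, and each has a bounded number of ReLU patterns. Collect the ReLU inputs and $\beta$ times the outputs, under all patterns. This gives $O(m)$ polynomials in $\varphi$ of bounded degree.

**Step 3: A dictionary for the stretch.** Fix also an initial window $\sigma\in\mathcal V^{W_*}$. Define $\hat z_\varphi(u)$ as $\beta$ times the output of the approximating circuit for $i=|u|$ and the last $W_*$ tokens of $\sigma u$. The polynomials of Step 2 represent this family. By Lemma 3.3, its maximal likelihood sum is $O(m^{4r+1})$.

Take any passage of length at most $m$ in the stretch, starting after position $s$. Let $\varphi=s\omega\bmod2\pi$, and choose the matching cube and window. Along the passage, the surrogate differs from $\beta z$ by
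$$
O\big(\beta(M/t+T^{-2})\big)=O(T^{-\eta})=O(1/m).
$$
The probability of the passage is thus at most a constant times its surrogate probability. Summing over cubes and windows gives a function $\Lambda$ as in Lemma 4.2. Its mass is $O(T^{\eta/2}m^{4r+1})$, which is at most $T^\eta$ for large $T$.

Apply Lemma 4.2 with $A=T^\eta$ and $L=(1-K-5\eta)\log T$. Since $NmAe^L\le2T^{1-\eta}$, the theorem follows. ∎

### A.3 Proof of Proposition 5.3

Put $m=\lfloor T^\gamma\rfloor$ with $\gamma\le1/4$, and $\sigma=(|x|+T)^{-K}$. Consider a full block that starts after at least $\sqrt T$ generated tokens. Its context length $t$ satisfies $m/t\le t^{-1/2}\le(|x|+T)^{-1/4}$. Lemma 3.1, with $\beta=1$ and $R=\lceil4K\rceil+4$, gives a parameter $\theta$ with error at most $\sigma/T$ for large $T$.

Let $b$ be the perturbation of the block. Call the block *good* if
$$
|p(\theta)-p'(\theta)+b_a-b_{a'}|>2\sigma/T\qquad\text{for all }p,p'\in\mathcal P_m\text{ and }a\ne a'.
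$$
The vector $b$ is independent of the context, and $b_a-b_{a'}$ has density at most $1/\sigma$. The block is therefore bad with probability at most $4V^2|\mathcal P_m|^2/T$.

In a good block, the perturbed model and the perturbed surrogate make the same greedy choices. These choices are determined by the signs of the polynomials $p$ and $p-p'+b_a-b_{a'}$ in the variables $(\theta,b)$. By Warren's theorem, good blocks take at most $m^C$ values, with $C$ independent of $\gamma$.

Spell out the initial blocks, the final incomplete block, the bad blocks and the first appearance of each good block. Copy the rest. This gives
$$
\mathbb E\,\mathrm{LZ}(y_{1:T})\le\sqrt T+2m+4V^2|\mathcal P_m|^2+m^{C+1}+T/m.
$$
For small $\gamma$ and large $T$, the right side is at most $2T^{1-\gamma}$. ∎

### A.4 Proof of Theorem 5.4

In both parts the prompt is a special start token. A head with zero scores that averages the indicator of this token outputs $1/t$.

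**Part (a).** Let $(y_t)$ be the binary sequence. Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and put
$$
f(s)=\sum_{t\ge1}(2y_t-1)\,t^{-K(t)}\,\chi\big(4t^2(s-1/t)\big).
$$
The terms have disjoint supports. The $j$th derivative of the $t$th term is $O(t^{2j-K(t)})$, which tends to zero for each $j$. Hence $f$ is $C^\infty$. Give the start token, $0$ and $1$ the logits $-3$, $0$ and $f(1/t)$. At context length $t$, the greedy token is $y_t$ and the margin is $t^{-K(t)}$.

**Part (b).** The model will write a lookup table into its own cache, read it at one bit per token, and erase it.

**Step 1: A counter machine.** Consider a machine with finite control and finitely many integer counters, initially zero. At each step it tests the signs of finitely many fixed integer affine forms in the counters and the current length $t$. It then selects one of finitely many transitions. A transition specifies a new state, counter increments and a *mark* in $\{-1,0,1\}$. The mark is zero unless stated otherwise. Such machines can compute every computable function on the natural numbers (Minsky, 1967).

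Apart from the start token, the tokens are pairs $(e,b)$ of a transition and a bit. The first head has zero scores. It outputs $1/t$ and every counter divided by $t$.

Any sign condition on integer forms is a conjunction of inequalities $f_i\le0$ between integers. If $\iota\in\{0,1\}$ indicates a given current state, then
$$
\mathrm{ReLU}\Big(\frac1t-\sum_i\mathrm{ReLU}\Big(\frac{f_i}t\Big)-(1-\iota)\Big)
$$
equals $1/t$ when the state and all the conditions hold, and equals zero otherwise. Summing such terms gives numbers $\lambda_e$ equal to $1/t$ for the correct next transition and zero for the others.

**Step 2: The second head.** Distinguish three counters $I,A,B$ and a set of *reading* states. At position $t$, the second head has query $(I/t,1/t)$, key $(A/t,B/t)$, and the mark as its value. Counters are $O(t)$, so the scores are bounded. The output $o_t\in[-1,1]$ therefore has a denominator of at most $Ct$.

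Add $2$ to $o_t$ if the current state is not a reading state. Clip the result to $[-1/(4t),1/(4t)]$ using ReLUs, and call it $\tilde o_t$. Give $(e,b)$ the logit $\lambda_e+(2b-1)\tilde o_t$, and give the start token the logit $0$.

Greedy decoding then follows the machine. The emitted bit is $1$ if $\tilde o_t>0$ and $0$ if $\tilde o_t<0$, and the margin is $2|\tilde o_t|$. Outside reading states the margin is $1/(2t)$.

**Step 3: Writing an exact key.** Suppose that counters hold integers $0\le a,b\le Q$ with $Q\ge1$. We show that the machine can emit one marked token whose key is exactly $(a/Q,b/Q)$.

Use a further counter $E$, and start from $A=B=E=0$. A *round* adds $\kappa(a,b,Q)$ to $(A,B,E)$ and restores $a,b,Q$. With increments of size $\kappa$, a round takes at most $\kappa_0Q$ steps, where $\kappa_0$ is an integer independent of $\kappa$. Fix $\kappa=\kappa_0+1$, so that each round increases $E-t$.

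Repeat rounds until $E\ge t+2$. Wait until $E=t+1$, and then emit the mark without changing any counter. The marked token sits at position $E$, so its key is $(A/E,B/E)=(a/Q,b/Q)$. Afterwards, reset $A,B,E$ to zero.

**Step 4: Writing a table.** At stage $k\ge1$, let $M=2^k$ and $Q=M^2$. The machine finds $t_k\ge Q$ with $K(t_k)\ge2M+2$, and waits until $t\ge t_k$.

It then computes a binary de Bruijn word $u_1\dots u_M$, in which each word of length $k$ occurs once cyclically, and the integer polynomial
$$
\Pi(X,Y)=\pm\prod_{1\le j<M:\ u_j\ne u_{j+1}}\big(X^2-Y^{2j+1}\big).
$$
At $(X,Y)=(e^{i\xi},e^\xi)$ with $\xi>0$, the $j$th factor has the sign of $i-j-\frac12$ and absolute value at least $\xi$. We can thus choose the overall sign so that, for $1\le i\le M$, the value $\Pi(e^{i\xi},e^\xi)$ is positive when $u_i=1$ and negative when $u_i=0$.

Every monomial $\nu X^aY^b$ of $\Pi$ has $a,b\le Q$. For each one, the machine runs Step 3 exactly $|\nu|$ times with the mark $\operatorname{sign}\nu$. Marks from earlier stages will have been cancelled, so the numerator of $o_t$ is now exactly
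$$
\Pi\big(e^{I/(Qt)},\,e^{1/(Qt)}\big).
$$
In a reading state with $1\le I\le M$, the emitted bit is therefore $u_I$. For large $k$, the margin is at least
$$
2\min\Big\{\frac1{4t},\ \frac{(Qt)^{-M}}{Ct}\Big\}\ge t^{-2M-2}\ge t^{-K(t)}.
$$

**Step 5: Reading and erasing.** The machine sets $I=1$ and enters its reading states. It moves $I$ by one at every step, back and forth between $1$ and $M$.

At the same time, it raises a counter $G$ from zero, by one per step, until $2G\ge t$, and then lowers it to zero. This at least doubles $t$. After $k$ such cycles it stops reading. It then writes $-\Pi$ as in Step 4, which cancels the table exactly, and begins stage $k+1$.

When the reading phase of stage $k$ ends, that phase makes up a fraction at least $1-2^{-k}$ of the text. Its bits spell $u$ forwards and backwards alternately, and the number of sweeps tends to infinity with $k$. Both $u$ and its reversal are de Bruijn words. For fixed $m$, the empirical distribution of length-$m$ bit strings at these times therefore tends to the uniform distribution. Bits are functions of tokens, so $\limsup_TH_m(T)\ge m\log2$. ∎
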